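# Polynomial Regression with Exact Labels: Tight Bounds for Unrestricted Statistical Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the statistical query complexity of learning a degree-$k$ polynomial on the sphere $S^{n-1}$ from noiseless labels. Vempala and Wilmes proved $n^{\Omega(k)}$ lower bounds for queries that are linear in the label, are Lipschitz in the label, or see only a noisy label. They also showed that no finite family of polynomials is hard for arbitrary measurable queries. We prove lower bounds for arbitrary measurable queries. If $N$ is the dimension of the space of polynomials, then $\exp(\Omega(N/t))$ queries to $\mathrm{VSTAT}(t)$ are necessary. An algorithm matches this exponent up to a factor $2^{O(k)}$.

We also consider the honest oracle that reports $\ell\le n$ adaptively chosen bits about each fresh sample. For $k\le n/400$, the number of samples needed for error $\varepsilon$ is, up to a factor $2^{O(k)}$,
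$$\Big(\frac{n^2}{k(k+\ell)}\Big)^{k}\log\frac1\varepsilon .$$
For fixed $k$ this is $\Theta(N^2\ell^{-k}\log(1/\varepsilon))$. A quantized form of gradient descent attains the bound.

Both lower bounds rest on the fact that averaging over the input makes a rough query a regular function of the target's coefficients. The first uses the Brascamp–Lieb inequality. The second uses a Hardy inequality for the Fisher information of an arbitrary quantizer, which we derive from an oscillatory integral estimate for random rank-one tensors.

## 1 Introduction

Learning a low-degree polynomial on the sphere is a standard test problem for training algorithms. Vempala and Wilmes [22] showed that gradient descent (GD) on a one-hidden-layer network solves it, for degree $k$ in dimension $n$, in $n^{O(k)}\log(1/\varepsilon)$ iterations. As evidence that little improvement is possible, they proved $n^{\Omega(k)}$ lower bounds for statistical query (SQ) algorithms.

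Those lower bounds restrict how a query may use the label, and for a reason. One exact label almost surely identifies the target within any finite family of polynomials, and a measurable query can report this identity. Every finite family can therefore be learned with logarithmically many queries of constant tolerance [22, Proposition 4.1]. The lower bounds also leave the constant in the exponent unspecified, and they do not grow as $\varepsilon\to0$. An algorithm that reads the low-order digits of the labels might thus do far better than GD.

In this paper we show that it cannot, once the target ranges over all polynomials of degree $k$. We treat both oracles of [22], with exact labels and no condition on the queries beyond measurability. For each oracle we give a lower bound and a matching algorithm.

### 1.1 Results

Inputs $x$ are uniform on $S^{n-1}$, with $n\ge7$. For $k\ge1$, let $\mathcal P$ be the space of polynomials of degree at most $k$ on the sphere, and let $N=\dim\mathcal P$. For fixed $k$ we have $N=\Theta(n^k)$.

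An algorithm *learns to error $\varepsilon$* if, for every $f\in\mathcal P$ with $\|f\|_2\le1$ and every legal behavior of its oracle, it outputs with probability at least $1/2$ a function $\hat f$ with $\|\hat f-f\|_2\le\varepsilon$. Algorithms may be adaptive, randomized and computationally unbounded. We count their queries in the worst case. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

**Expectation queries.** A query to $\mathrm{VSTAT}(t)$ [14] is any Borel function $h:S^{n-1}\times\mathbb R\to[0,1]$. The oracle may return any number within $\max\{1/t,\sqrt{p(1-p)/t}\}$ of $p=\mathbb E_x h(x,f(x))$.

**Theorem 1.1.** *Let $t\ge1$ and $0<\varepsilon\le1/4$.*

1. *Learning to error $\varepsilon$ requires at least $\frac18\exp\big(N/(10t)\big)$ queries to $\mathrm{VSTAT}(t)$.*
2. *If $t\ge C^k$, then $O(t^{3/2})\exp(C^kN/t)\log(1/\varepsilon)$ queries suffice.*

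For fixed $k$ and $\varepsilon$, polynomially many queries therefore suffice exactly when $t=\Omega(n^k/\log n)$. In comparison, [22, Theorem 1.7] gives at most $\exp(\sqrt n)$ queries at some $t=n^{\Omega(k)}$, for inner product queries and for Lipschitz queries on normalized labels.

**Sampling queries.** A query to the *$\ell$-bit sampling oracle* is any Borel function $h:S^{n-1}\times\mathbb R\to\{0,1\}^\ell$. The oracle draws a fresh $x$ and returns $h(x,f(x))$. For $\ell=1$ this is the oracle 1-STAT. Put
$$B(n,k,\ell)=\Big(\frac{n^2}{k(k+\ell)}\Big)^k .$$

**Theorem 1.2.** *Let $n\ge400k$, $1\le\ell\le n$ and $0<\varepsilon\le1/20$. Learning to error $\varepsilon$ requires at least $c^kB(n,k,\ell)\log(1/\varepsilon)$ queries to the $\ell$-bit sampling oracle.*

The 1-STAT bound of [22] is $n^{\Omega(k)}/\lambda$ under label noise of variance $1/\lambda^2$, so it vanishes with the noise. For fixed $k$, Theorem 1.2 gives $\Omega(n^{2k}\log(1/\varepsilon))$ with no noise.

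**Convergence guarantee.** Theorem 1.2 is tight.

**Theorem 1.3.** *In the same range of parameters, stochastic gradient descent on the absolute loss, with quantized gradients, learns to error $\varepsilon$ using $C^kB(n,k,\ell)\log(1/\varepsilon)$ queries to the $\ell$-bit sampling oracle.*

For fixed $k$, the sample complexity falls from $\Theta(N^2\log(1/\varepsilon))$ at one bit per sample to $\Theta(N\log(1/\varepsilon))$ at $n$ bits. Thus $\ell$ bits from one sample are worth about $\ell^k$ bits from separate samples. Throughout this range, no algorithm improves on the linear convergence of GD.

### 1.2 Approach and techniques

Write the label as $\langle\theta,\varphi(x)\rangle$, and draw the coefficient vector $\theta$ from a Gaussian. A query $h$ defines the function
$$p(\theta)=\mathbb E_x\,h\big(x,\langle\theta,\varphi(x)\rangle\big).$$
This is an average of ridge functions. They may be arbitrarily rough, but their directions are evenly spread. The Brascamp–Lieb inequality then shows that $p(\theta)$ concentrates like the mean of $N$ independent coins, which gives Theorem 1.1(1).

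The usual route to a 1-STAT bound is simulation by VSTAT [14, 22]. By Theorem 1.1(2), that route cannot give more than about $N$. We work instead with the Fisher information $V(\theta)$ of the oracle's answer. With exact labels there is no uniform bound on $V$. For example, if a query uses only $x$ and the sign of the label, then $V$ scales like $|\theta|^{-2}$. Hardy's inequality controls this particular singularity, and we show that the same kind of inequality holds for every query. There are three steps.

1. A random rank-one tensor is very unlikely to lie near a fixed subspace. Hence oscillatory averages over such tensors decay, in an $L^r$ norm with $r$ proportional to the number of coefficients (Lemmas 4.2 and 4.3).
2. Fourier expansion in the label turns this decay into an $L^r$ bound on $V$ under every spherical Gaussian (Lemma 4.4).
3. These bounds, over all centers and scales, imply a Hardy inequality for $V$ (Lemma 4.5).

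It follows that one query multiplies the average Fisher information of the posterior by at most $1+C^k/B(n,k,\ell)$. Reaching error $\varepsilon$ requires total growth by a factor of order $\varepsilon^{-2}$.

### 1.3 Related work

Two ways around [22, Proposition 4.1] have been used for other classes. Chen, Gollakota, Klivans and Meka [6] use ReLU networks that agree on sets of positive measure, which distinct polynomials cannot do. Diakonikolas, Kane, Ren and Sun [10] and Diakonikolas, Iakovidis, Kane and Ren [9] use a continuous prior, as we do. They hide a low-dimensional subspace and require matching conditional moments. Polynomials in a few linear forms are easy to learn [7], so we use a prior on a whole linear space of polynomials.

The inequality behind Theorem 1.1 is the continuous geometric Brascamp–Lieb inequality of Barthe [2]. We include a proof of the case we need, by the heat flow method of Carlen, Lieb and Loss [5]. Our algorithms use two familiar devices: splitting an unbounded query into layers [13], and rotating at random before quantizing [21].

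Barnes, Han and Özgür [1] prove lower bounds for $\ell$-bit samples through Fisher information. We take this framework from them, together with the observation that the tails of the score determine the dependence on $\ell$. Their bounds need the unquantized sample to have a well-behaved score, and an exact label has none. Dudeja and Hsu [11] give communication lower bounds for noisy tensor problems.

Lemma 4.5 is a Gaussian form of the Fefferman–Phong inequality [12], with a constant that does not depend on the dimension. Estimates related to Lemma 4.2 appear in [23].

The closest work on exact labels concerns memory in Gaussian linear regression. Dagan, Kur and Shamir [8] prove quadratic space lower bounds for related linear problems. Following Sharan, Sidford and Valiant [20], a recent preprint [19] shows that $O(n^2)$ bits of memory force $\Omega(n\log(1/\varepsilon))$ samples. Both [19] and [20] expand moments using independent copies and successive orthogonalization, as we do in Lemma 4.3. These works treat degree one, where the feature distribution is rotation invariant. Our features lie on a manifold of dimension less than $n$ in a space of dimension about $n^k$, and we limit the bits per sample while leaving memory unbounded.

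## 2 Spherical Harmonics and Classical Inequalities

We collect the facts that we will use. Let $\mathcal H_j$ be the space of spherical harmonics of degree $j$, and let $N_j\le\binom{n+j-1}{j}$ be its dimension. Then $\mathcal P$ is the orthogonal sum of $\mathcal H_0,\dots,\mathcal H_k$.

**Theorem 2.1** (see [16]). *The kernel $Z_j$ of the orthogonal projection onto $\mathcal H_j$ satisfies $Z_j(x,x)=N_j$. Every element of $\mathcal H_j$ that is invariant under the orthogonal maps fixing $x$ is a multiple of $Z_j(x,\cdot)$.*

In particular, every orthonormal basis $Y_1,\dots,Y_N$ of $\mathcal P$ satisfies $\sum_iY_i(x)^2=N$.

**Theorem 2.2** (Hypercontractivity [4, 18]).

1. *A polynomial $f$ of degree at most $k$, on the sphere or in Gaussian variables, satisfies $\|f\|_q\le(q-1)^{k/2}\|f\|_2$ for $q\ge2$.*
2. *Let $X\sim\mathcal N(a,\sigma^2I)$ and $Y=X+\sqrt s\,Z$, with $Z$ an independent standard Gaussian. Then $\|\mathbb E[F(Y)\mid X]\|_{2+s/\sigma^2}\le\|F(Y)\|_2$.*

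Put $\kappa=3^{-k}$. Part 1 with $q=4$, combined with the Hölder and Paley–Zygmund inequalities, gives for nonzero $f\in\mathcal P$
$$\|f\|_1\ge\kappa\|f\|_2,\qquad \Pr\big(|f|>\tfrac12\|f\|_2\big)\ge\kappa^2/2. \tag{1}$$

**Theorem 2.3** (Hausdorff–Young, with the constant of [3]). *For $q\ge2$, $q'=q/(q-1)$ and $F:\mathbb R^d\to\mathbb C$,*
$$\int\Big|\int F(g)e^{i\langle v,g\rangle}dg\Big|^q dv\le(2\pi)^d(e/q)^{d/2}\,\|F\|_{q'}^q .$$

The sharp inequality has $(q')^{q-1}\le e$ in place of $e$.

**Theorem 2.4** (Hardy; Hilbert [17]). *For $M\ge3$, $a\in\mathbb R^M$, $\psi\in H^1(\mathbb R^M)$ and $b\in L^2(0,\infty)$,*
$$\int\frac{\psi(\theta)^2}{|\theta-a|^2}\,d\theta\le\frac4{(M-2)^2}\int|\nabla\psi|^2,\qquad \int_0^\infty\Big(\int_0^\infty\frac{b(s)}{s+t}\,ds\Big)^2dt\le\pi^2\int_0^\infty b^2 .$$

Finally, the unit sphere of $\mathbb R^M$ has a $\frac12$-net of size at most $5^M$. Every vector $y$ satisfies $|y|\le2\max_v|\langle v,y\rangle|$, where $v$ ranges over the net.

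## 3 Expectation queries

Fix an orthonormal basis $Y_1,\dots,Y_N$ of $\mathcal P$. Then $\Phi(x)=N^{-1/2}(Y_i(x))_i$ is a unit vector. Let $f_\theta=\frac12\langle\theta,\Phi\rangle$, so that $\|f_\theta\|_2=|\theta|/(2\sqrt N)$. We draw $\theta\sim\mathcal N(0,I_N)$.

**Lemma 3.1.** *Let $h:S^{n-1}\times\mathbb R\to[0,1]$ be Borel. Put $p(\theta)=\mathbb E_xh(x,\langle\theta,\Phi(x)\rangle)$ and $\bar p=\mathbb E_\theta\, p(\theta)$. For all real $\lambda$,*
$$\mathbb E_\theta\, e^{\lambda Np(\theta)}\le(1-\bar p+\bar pe^\lambda)^N .$$

*Proof.* For $0<s\le1$ and $\zeta\sim\mathcal N(0,1)$, define
$$u_s(x,y)=\log\mathbb E_\zeta\, e^{\lambda h(x,y+\sqrt s\zeta)},\qquad U_s(\theta)=N\,\mathbb E_xu_s(x,\langle\theta,\Phi(x)\rangle).$$
These functions are smooth in $s,y,\theta$, with bounded derivatives when $s$ is bounded away from $0$. Writing primes for derivatives in $y$, the heat equation gives $2\partial_su=u''+(u')^2$.

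Since $|\Phi|=1$, we have $\Delta U=N\,\mathbb E_xu''$. Bessel's inequality gives
$$|\nabla U|^2=N\sum_i(\mathbb E_xu'Y_i)^2\le N\,\mathbb E_x(u')^2 .$$
Hence $2\partial_se^U\ge\Delta e^U$. If $W$ is a standard Brownian motion in $\mathbb R^N$, then $\mathbb E\exp U_s(W_{1-s})$ is therefore nondecreasing in $s$.

At $s=1$ it equals $\exp U_1(0)$. By Jensen's inequality and convexity of the exponential, this is at most $(\mathbb E_{x,\zeta}e^{\lambda h(x,\zeta)})^N\le(1-\bar p+\bar pe^\lambda)^N$.

As $s\downarrow0$, martingale convergence gives, for each $x$,
$$u_s(x,\langle W_{1-s},\Phi(x)\rangle)\to\lambda h(x,\langle W_1,\Phi(x)\rangle)\quad\text{almost surely.}$$
Since $|u_s|\le|\lambda|$, Fubini's theorem and bounded convergence show that the limit of $\mathbb E\exp U_s(W_{1-s})$ is $\mathbb E\,e^{\lambda Np(W_1)}$. ∎

*Proof of Theorem 1.1(1).* Fix a query, and absorb the factor $\frac12$ of $f_\theta$ into it. Put $v=\bar p(1-\bar p)$ and $\delta=\frac12\max\{1/t,\sqrt{v/t}\}$. Lemma 3.1 bounds the moment generating function by that of a binomial, so Bernstein's inequality applies. Since $v\le4t\delta^2$ and $\delta\le2t\delta^2$,
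$$\Pr_\theta(|p-\bar p|>\delta)\le2\exp\Big(-\frac{N\delta^2}{2(v+\delta/3)}\Big)\le2e^{-N/(10t)} .$$

If $|p-\bar p|\le\delta$, then $\bar p$ is a legal answer. Indeed, if $v\le4/t$ then $\delta\le1/t$. Otherwise $\delta=\frac12\sqrt{v/t}<v/4$, so $p(1-p)\ge v/4$ and $\delta\le\sqrt{p(1-p)/t}$.

Let the oracle answer $\bar p$ whenever this is legal, and $p$ otherwise. By Markov's inequality, $\|f_\theta\|_2\le1$ with probability at least $3/4$. We may therefore fix the learner's random bits so that it succeeds with probability at least $3/8$ over $\theta$.

Suppose it makes $q$ queries. The run in which every answer is $\bar p$ has fixed queries and a fixed output. The actual run differs from it with probability at most $2qe^{-N/(10t)}$. Let $f_a$ be the projection of the fixed output onto $\mathcal P$. This output has error at most $1/4$ only if $|\theta-a|^2\le N/4$. Since $N\ge8$, that event has probability at most
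$$e^{3N/8}\,\mathbb E\,e^{-3|\theta-a|^2/2}\le e^{3N/8}2^{-N}\le\tfrac18 .$$
Thus $2qe^{-N/(10t)}\ge1/4$. ∎

*Proof of Theorem 1.1(2).* Suppose we know $\hat f\in\mathcal P$ with $\|f-\hat f\|_2\le\rho$. It suffices to halve $\rho$ using $O(t^{3/2})\exp(C^kN/t)$ queries. Let $R=(f-\hat f)/\rho$.

For a unit vector $v\in\mathcal P$, the variable $X=7^{-k}R(x)v(x)$ can be computed from a labeled example. Theorem 2.2 gives $\mathbb EX^4\le1$. We have
$$\mathbb EX_+=\sum_{i\ge0}\mathbb E\min\{1,(X-i)_+\},$$
and for $i\ge1$ the $i$th term is at most $i^{-4}$. Querying the terms with $i\le\sqrt t$ estimates the sum within $O(1/\sqrt t)$. The same holds for $X_-$. So $O(\sqrt t)$ queries estimate $\langle R,v\rangle$ within $\tau=C7^k/\sqrt t$.

Let $b=\lfloor1/(64\tau^2)\rfloor$, so that $1\le b\le t$. Split $\mathcal P$ into $b$ orthogonal subspaces of dimension at most $\lceil N/b\rceil$. In each subspace, estimate $\langle R,v\rangle$ for all $v$ in a $\frac12$-net, and choose any vector consistent with the estimates to within $\tau$. This vector is within $4\tau$ of the projection of $R$. The sum of the chosen vectors is within $4\tau\sqrt b\le\frac12$ of $R$. We used $O(\sqrt t)\,b\,5^{\lceil N/b\rceil}$ queries. ∎

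## 4 Sampling queries

Throughout this section,
$$d=\lfloor n/k\rfloor,\quad D=d^{k-1},\quad M=d^k,\quad r=\frac M{10},\quad L=2+\frac\ell k,\quad \Lambda=\frac{(3L)^k}{M}.$$
Note that $d\ge400$ and $\ell\le n\le2kd$.

Let $x^{(1)},\dots,x^{(k)}$ be disjoint blocks of $d$ coordinates of $x$. For $\theta\in(\mathbb R^d)^{\otimes k}=\mathbb R^M$, let
$$f_\theta(x)=c_{n,k}\,\langle\theta,x^{(1)}\otimes\dots\otimes x^{(k)}\rangle .$$
The monomials here are orthogonal and have equal norms. We choose $c_{n,k}$ so that $\|f_\theta\|_2=|\theta|/(2\sqrt M)$.

It is convenient to change the lengths of the blocks. Let $u_1,\dots,u_{k-1}$ be uniform on $S^{d-1}$, and let $g$ be uniform in the shell $\Omega=\{\frac12\le|g|\le1\}\subset\mathbb R^d$, all independent. Write
$$z=(u_1,\dots,u_{k-1},g),\qquad w=u_1\otimes\dots\otimes u_{k-1}\in\mathbb R^D,\qquad\varphi=w\otimes g .$$
For $k=1$ we take $w=1$. The volume of the shell satisfies
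$$|\Omega|=(1-2^{-d})\frac{\pi^{d/2}}{\Gamma(d/2+1)}\ge(2\pi/d)^{d/2}. \tag{2}$$

The directions of the blocks of $x$ are independent and uniform. They are also independent of the block lengths and of the remaining coordinates. So from $(z,\langle\theta,\varphi\rangle)$ and independent randomness we can produce an example $(x,f_\theta(x))$ without knowing $\theta$.

Each query thus becomes a *channel*: a family of $2^\ell$ Borel functions $h_j(z,y)\ge0$ with sum $1$. Answer $j$ has probability
$$p_j(\theta)=\mathbb E_z\,h_j(z,\langle\theta,\varphi\rangle).$$

Call a channel *smoothed* if $h_j(z,y)=\mathbb E_\zeta\tilde h_j(z,y+\eta\zeta)$ for some channel $\tilde h$ and some $\eta>0$, where $\zeta\sim\mathcal N(0,1)$. All derivatives of $h_j$ in $y$ are then bounded. Each $p_j$ is either everywhere positive or identically zero, and we discard those that are zero. The Fisher information of a smoothed channel is
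$$V(\theta)=\sum_j\frac{|\nabla p_j(\theta)|^2}{p_j(\theta)} .$$
Our main estimate, proved in Section 4.2, does not depend on $\eta$.

**Lemma 4.1.** *For every smoothed channel and every $\psi\in H^1(\mathbb R^M)$,*
$$\int V\psi^2\le C^k\frac\Lambda M\int|\nabla\psi|^2 .$$

### 4.1 Proof of Theorem 1.2

Draw $\theta\sim\mathcal N(0,I_M)$. As in Section 3, fix the learner's random bits so that it succeeds with probability at least $3/8$. Suppose it makes exactly $m$ queries. It is then a finite tree with a channel at each internal node. Projecting its output onto the span of the $f_\theta$ gives an estimate $\hat\theta$, and success implies $|\hat\theta-\theta|\le2\varepsilon\sqrt M$.

Smooth every channel in the tree with the same $\eta$. Given $z$, the label $\langle\theta,\varphi\rangle$ has a density, and Gaussian smoothings of a bounded function converge to it almost everywhere. So as $\eta\to0$, each $p_j$ converges to its original value in $L^1$ of the prior. The likelihood of a transcript is a product of $m$ such functions, each with values in $[0,1]$. The success probability therefore converges too, and it suffices to bound it uniformly for smoothed channels.

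For a transcript $\tau$ of length $i$, let $\rho_\tau(\theta)$ be the prior density times the likelihood of $\tau$. Define
$$I_i=\sum_{|\tau|=i}\int\frac{|\nabla\rho_\tau|^2}{\rho_\tau},$$
so that $I_0=M$. Let $p_j$ and $V_\tau$ belong to the channel used after $\tau$. Since $\sum_jp_j=1$ and $\sum_j\nabla p_j=0$,
$$\sum_j\frac{|\nabla(\rho_\tau p_j)|^2}{\rho_\tau p_j}=\frac{|\nabla\rho_\tau|^2}{\rho_\tau}+V_\tau\rho_\tau .$$
Lemma 4.1 with $\psi=\sqrt{\rho_\tau}$ gives $I_{i+1}\le(1+\beta)I_i$, where $\beta=C^k\Lambda/M$. By induction, all these integrals are finite and $I_m\le Me^{\beta m}$.

Now apply Markov's inequality, and then Hardy's inequality at each leaf:
$$\Pr\big(|\hat\theta-\theta|\le2\varepsilon\sqrt M\big)\le4\varepsilon^2M\sum_{|\tau|=m}\int\frac{\rho_\tau(\theta)}{|\theta-\hat\theta_\tau|^2}\,d\theta\le\frac{4\varepsilon^2MI_m}{(M-2)^2}\le5\varepsilon^2e^{\beta m}.$$
Hence $3/8\le5\varepsilon^2e^{\beta m}$. For $\varepsilon\le1/20$ this gives $m\ge\beta^{-1}\log(1/\varepsilon)$. Finally, $d\ge n/(2k)$ and $L\le2(k+\ell)/k$, so $\beta^{-1}\ge c^kB(n,k,\ell)$. ∎

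### 4.2 Proof of Lemma 4.1

We begin with the distance from a random rank-one tensor to a subspace.

**Lemma 4.2.** *If $W\subset\mathbb R^D$ is a subspace of dimension at most $D/2$, then $\|1/\operatorname{dist}(w,W)\|_{d/8}\le8^k$.*

*Proof.* For a positive definite matrix $A$, let $\operatorname{gm}(A)$ be the geometric mean of its eigenvalues. Suppose $A$ acts on $\mathbb R^d\otimes\mathbb R^{D'}$, and put $A_u=(u\otimes I)^TA(u\otimes I)$. We claim that for $u$ uniform on $S^{d-1}$ and $s>0$,
$$\Pr\big(\operatorname{gm}(A_u)\le s\operatorname{gm}(A)\big)\le(e^2s)^{d/2}. \tag{3}$$

We may assume $\det A=1$. Let $G$ be a square matrix with nonzero columns $g_1,\dots,g_d$. The matrix $(G\otimes I)^TA(G\otimes I)$ has determinant $(\det G)^{2D'}$ and diagonal blocks $A_{g_i}$. By Fischer's inequality, its determinant is at most the product of the determinants of these blocks. Thus
$$(\det G)^2\le\prod_i\operatorname{gm}(A_{g_i}).$$

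Let $E$ be the set of points in the unit ball whose direction satisfies the event in (3). We may assume $|E|>0$. If the $g_i$ are independent and uniform in $E$, then $(\det G)^2\le s^d$. Also $\mathbb E(\det G)^2=d!\det\Sigma$, where $\Sigma=\mathbb E\,g_1g_1^T$. Gaussians maximize entropy for given second moments, so
$$|E|\le\det(2\pi e\Sigma)^{1/2}\le(2\pi e)^{d/2}(s^d/d!)^{1/2}\le(2\pi e^2s/d)^{d/2}.$$
Dividing by the volume of the ball and using (2) proves (3).

If $X\ge0$ and $\Pr(X>\lambda)\le b^2/\lambda^2$ for all $\lambda>0$, then $\mathbb EX\le2b$. So (3) gives
$$\mathbb E\operatorname{gm}(A_u)^{-d/4}\le2e^{d/2}\operatorname{gm}(A)^{-d/4}.$$
Apply this once for each factor of $w$. For positive definite $A$ on $\mathbb R^D$ we obtain
$$\mathbb E\langle w,Aw\rangle^{-d/4}\le K\operatorname{gm}(A)^{-d/4},\qquad K=(2e^{d/2})^{k-1}.$$

For $0<\delta\le1$, let $A$ act as $\delta$ on $W$ and as $1/\delta$ on $W^\perp$. Then $\operatorname{gm}(A)\ge1$, and $\operatorname{dist}(w,W)\le\delta$ implies $\langle w,Aw\rangle\le2\delta$. Hence
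$$\Pr(\operatorname{dist}(w,W)\le\delta)\le K(2\delta)^{d/4}.$$
This also holds trivially for $\delta>1$. It follows that $\mathbb E\operatorname{dist}(w,W)^{-d/8}\le2(K2^{d/4})^{1/2}$. The norm in the statement is therefore at most $2^{1+8/d}(2^{4/d}e^2)^{k-1}\le8^k$. ∎

Write $\|\cdot\|_{a,\sigma}$ for the $L^r$ norm in $\theta$ under $\mathcal N(a,\sigma^2I_M)$, and put $\alpha=d/(d-40)$.

**Lemma 4.3.** *Let $b(z)$ be bounded, Borel and complex valued, and let $F(\theta)=\mathbb E_z\,b(z)e^{i\xi\langle\theta,\varphi\rangle}$ with $\xi\ne0$. For all $a$ and $\sigma>0$,*
$$\|F\|_{a,\sigma}\le\min\Big\{1,\Big(\frac{4\cdot8^k}{\sigma|\xi|}\Big)^5\Big\}\,\|b\|_\alpha .$$

*Proof.* The first bound is immediate. For the second, absorb $a$ into the phase of $b$ and $\sigma$ into $\xi$, so that $\theta$ is a standard Gaussian. Replacing $b$ by a conditional expectation, we may assume that it depends only on $(w,g)$. View $\theta$ as a $d\times D$ matrix. Then
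$$F(\theta)=\mathbb E_wF_w(\theta w),\qquad F_w(v)=\mathbb E_g\,b(w,g)e^{i\xi\langle v,g\rangle}.$$

Let $q=d/5$, and let $\mu(w)$ be the $L^{q'}$ norm of $b(w,\cdot)$ under the law of $g$. Since $q'\le\alpha$, we have $\|\mu\|_\alpha\le\|b\|_\alpha$. By Theorem 2.3 and (2),
$$(2\pi)^{-d/2}\int|F_w|^q\le\frac{(2\pi e/q)^{d/2}}{|\xi|^d\,|\Omega|}\,\mu(w)^q\le\Big(\frac4{|\xi|}\Big)^d\mu(w)^q. \tag{4}$$

Let $J=\lceil D/2\rceil$, and let $w_1,\dots,w_J$ be independent copies of $w$. Let $\delta_j$ be the distance from $w_j$ to the span of its predecessors. By Lemma 4.2 these distances are almost surely positive, and the Gram determinant of the $w_j$ is $\prod_j\delta_j^2$. For fixed $w_1,\dots,w_J$, the Gaussian vector $(\theta w_1,\dots,\theta w_J)$ thus has density at most $\prod_j(2\pi)^{-d/2}\delta_j^{-d}$.

Minkowski's inequality and (4) now give, with norms taken in $\theta$,
$$\|F\|_{qJ}^J=\|F^J\|_q\le\mathbb E_{w_1,\dots,w_J}\Big\|\prod_jF_{w_j}(\theta w_j)\Big\|_q\le\Big(\frac4{|\xi|}\Big)^{5J}\,\mathbb E\prod_j\mu(w_j)\,\delta_j^{-5}.$$
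Integrate out $w_J,\dots,w_1$ in this order. The exponent conjugate to $\alpha$ is $d/40$. By Hölder's inequality and Lemma 4.2, each integration contributes a factor at most $8^{5k}\|\mu\|_\alpha$. Since $qJ\ge r$, the lemma follows. ∎

We also need a moment bound for linear forms. For a unit vector $v\in\mathbb R^M$,
$$\|\langle v,\varphi\rangle\|_{3L}\le\sqrt\Lambda. \tag{5}$$
To see this, replace each factor of $\varphi$ by an independent $\mathcal N(0,I_d/d)$ vector. This can only increase the norm, because the length of such a vector is independent of its direction and has $L^{3L}$ norm at least $1$. The result is a Gaussian polynomial of degree $k$ with second moment $1/M$, so Theorem 2.2(1) applies.

**Lemma 4.4.** *Every smoothed channel satisfies $\|V\|_{a,\sigma}\le C^k\Lambda/\sigma^2$ for all $a$ and $\sigma>0$.*

*Proof.* The channel $h_j(z,\langle a,\varphi\rangle+\sigma y)$ is smoothed and has Fisher information $\sigma^2V(a+\sigma\theta)$. So it suffices to bound $\|V\|_{0,1}$.

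*Localizing the label.* For $a\in\mathbb R^M$, define
$$\omega_a(z,y)=\sqrt2\exp\Big(-\frac{(y-\langle a,\varphi\rangle)^2}{2|\varphi|^2}\Big),\qquad Q_j^a(\theta)=\mathbb E_z\,(h_j\omega_a)(z,\langle\theta,\varphi\rangle),\qquad V_a=\sum_j\frac{|\nabla Q_j^a|^2}{Q_j^a}.$$
Fix $\theta$ and draw $a\sim\mathcal N(\theta,I)$. At $y=\langle\theta,\varphi\rangle$ we have $\mathbb E_a\omega_a=1$ and $\mathbb E_a\partial_y\omega_a=0$. Hence $p_j(\theta)=\mathbb E_aQ_j^a(\theta)$ and $\nabla p_j(\theta)=\mathbb E_a(\nabla Q_j^a)(\theta)$. Cauchy–Schwarz gives $V(\theta)\le\mathbb E_aV_a(\theta)$.

If $\theta$ is a standard Gaussian, its law given $a$ is $\mathcal N(a/2,I/2)$. Put $\sigma_0=1/\sqrt2$. By Jensen's inequality it suffices to prove
$$\|V_a\|_{a/2,\sigma_0}\le C^k\Lambda\quad\text{for every }a. \tag{6}$$
Fix $a$, and write $Q_j=Q_j^a$.

*Bounding derivatives.* Let $\nu_j(z)=\int h_j\omega_a\,dy$. Then $\sum_j\nu_j=2\sqrt\pi|\varphi|\le4$. Define $\gamma$ by $1/\alpha=1/L+1/\gamma$, and put $\mu_j=\|\nu_j\|_\gamma$. There are at most $2^\ell$ answers, and $1-1/\gamma=40/d+1/L$. So Hölder's inequality gives
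$$\sum_j\mu_j\le2^{\ell(40/d+1/L)}\Big(\mathbb E\sum_j\nu_j^\gamma\Big)^{1/\gamma}\le4\cdot2^{81k}. \tag{7}$$

The function $h_j\omega_a$ is a Schwartz function of $y$, uniformly in $z$. Its Fourier transform $H_j(z,\xi)$ in $y$ satisfies $|H_j|\le\nu_j$. For a unit vector $v$ and $s\in\{2,3\}$, Fourier inversion gives
$$\partial_v^sQ_j(\theta)=\frac1{2\pi}\int(i\xi)^s\,\mathbb E_z\big[\langle v,\varphi\rangle^sH_j(z,\xi)\,e^{i\xi\langle\theta,\varphi\rangle}\big]\,d\xi .$$
By (5) and Hölder's inequality, $\|\langle v,\varphi\rangle^sH_j(\cdot,\xi)\|_\alpha\le\Lambda^{s/2}\mu_j$. Apply Lemma 4.3 for each $\xi$. The decay $|\xi|^{-5}$ makes the integral converge, and for every center $a'$ we get
$$\|\partial_v^sQ_j\|_{a',\sigma_0}\le C^k\Lambda^{s/2}\mu_j . \tag{8}$$

*Dividing by $Q_j$.* We use positivity, as in Glaeser's inequality [15]. Let $G(t)=Q_j(\theta+tv)$, $R=\Lambda^{-1/2}$ and $K=K_{j,v}(\theta)=\max_{|t|\le R}|G''(t)|$. Since $G>0$, Taylor's theorem gives $|G'(0)|\le G(0)/t+Kt/2$ for $0<t\le R$. Taking $t=\min\{R,\sqrt{2G(0)/K}\}$ yields
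$$\frac{G'(0)^2}{G(0)}\le2K+4\Lambda G(0).$$
Moreover,
$$K\le\frac1{2R}\int_{-R}^R|G''|+\int_{-R}^R|G'''| .$$
Since (8) holds for every center, Minkowski's inequality gives $\|K_{j,v}\|_{a/2,\sigma_0}\le3C^k\Lambda\mu_j$.

Let $v$ range over a $\frac12$-net of size at most $5^M$. Then
$$V_a\le8\sum_j\max_vK_{j,v}+16\Lambda\sum_jQ_j .$$
In $L^r$, the maximum over the net costs a factor at most $5^{M/r}=5^{10}$. Also $\sum_jQ_j\le\sqrt2$. Together with (7), this proves (6). ∎

The last step gains a factor of $r$.

**Lemma 4.5.** *Let $r\ge36$, and let $V\ge0$ satisfy $\|V\|_{a,\sigma}\le K/\sigma^2$ for all $a$ and $\sigma>0$. Then for all $\psi\in H^1(\mathbb R^M)$,*
$$\int V\psi^2\le\frac{CK}r\int|\nabla\psi|^2 .$$

*Proof.* Assume $K=1$, and let $E_\lambda=\{V>\lambda\}$. Under any $\mathcal N(a,\sigma^2I)$, this set has probability at most $(\sigma^2\lambda)^{-r}$. Let $T_sF(\theta)=\mathbb EF(\theta+\sqrt sZ)$, with $Z$ a standard Gaussian. For $X\sim\mathcal N(a,\sigma^2I)$, Hölder's inequality and Theorem 2.2(2) give
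$$\mathbb E\big[1_{E_\lambda}(X)\,(T_sF(X))^2\big]\le(\sigma^2\lambda)^{-rs/(2\sigma^2+s)}\;\mathbb E\,F(X+\sqrt sZ)^2 .$$
Integrate over $a\in\mathbb R^M$, and take $\sigma^2=s+e/\lambda$. With $u=s\lambda$, and norms now in Lebesgue measure,
$$\|1_{E_\lambda}T_sF\|_2^2\le(e+u)^{-ru/(3u+2e)}\|F\|_2^2 .$$
For $u\le1$ the factor is at most $e^{-ru/9}$. For $u\ge1$ it is at most $(e+u)^{-r/9}\le e^{-r/18}u^{-2}$. In both cases,
$$\|1_{E_\lambda}T_sF\|_2\le\frac{C}{1+rs\lambda}\|F\|_2 . \tag{9}$$

Put $b(s)=\|\Delta T_s\psi\|_2$. Taking Fourier transforms shows that
$$\psi=-\int_0^\infty T_s\Delta T_s\psi\,ds,\qquad\int_0^\infty b(s)^2ds=\|\nabla\psi\|_2^2,$$
where the first integral converges in $L^2$ as an improper integral. By (9), followed by the substitution $\lambda=1/(rt)$,
$$\int V\psi^2=\int_0^\infty\|1_{E_\lambda}\psi\|_2^2\,d\lambda\le C\int_0^\infty\Big(\int_0^\infty\frac{b(s)\,ds}{1+rs\lambda}\Big)^2d\lambda=\frac Cr\int_0^\infty\Big(\int_0^\infty\frac{b(s)\,ds}{s+t}\Big)^2dt .$$
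Hilbert's inequality finishes the proof. ∎

*Proof of Lemma 4.1.* Combine Lemmas 4.4 and 4.5, with $K=C^k\Lambda$ and $r=M/10\ge40$. ∎

## 5 Analysis of Quantized Gradient Descent

Let $R=f-\hat f$ be the residual. The negative gradient of the loss $\|R\|_1$ in $\hat f\in\mathcal P$ is the projection of $\operatorname{sgn}R$ onto $\mathcal P$. We take $\operatorname{sgn}0=1$. The next lemma estimates this projection from $\ell$ bits.

**Lemma 5.1.** *There is a number $\Gamma$ with $1\le\Gamma\le C^kB(n,k,\ell)$ and the following property. Given $\hat f$, one randomized $\ell$-bit query produces $G\in\mathcal P$ such that $\mathbb EG$ is the projection of $\operatorname{sgn}R$ onto $\mathcal P$, and $\mathbb E\|G\|_2^2\le\Gamma$.*

*Proof.* Choose a uniformly random orthonormal basis $e_1,\dots,e_n$. For $S\subseteq[n]$, let $\chi_S$ be $\prod_{i\in S}\langle e_i,x\rangle$ scaled to unit norm. These functions are orthonormal, and $\chi_S\in\mathcal H_{|S|}$. For $|S|=j$ put $\kappa_j=\|\chi_S\|_1$. By (1), $\kappa_j\ge3^{-j}$.

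Averaging over the basis gives
$$\mathbb E\big[\operatorname{sgn}\chi_S(x)\,\chi_S(x')\big]=\frac{\kappa_j}{N_j}Z_j(x,x'). \tag{10}$$
Indeed, the left side is a multiple of $Z_j(x,x')$ by Theorem 2.1, and setting $x'=x$ identifies the multiple.

If $\ell>k$, let $b=\ell-1$. Query the signs of $R(x)$ and of $\langle e_1,x\rangle,\dots,\langle e_b,x\rangle$, and set
$$G=\operatorname{sgn}R(x)\sum_{j=0}^k\frac{N_j}{\kappa_j\binom bj}\sum_{S\subseteq[b],\,|S|=j}\operatorname{sgn}\chi_S(x)\,\chi_S .$$
By (10), $G$ has the required mean. Using $N_j\le(2en/j)^j$ and $\binom bj\ge(b/j)^j$,
$$\|G\|_2^2=\sum_{j=0}^k\frac{N_j^2}{\kappa_j^2\binom bj}\le1+\sum_{j=1}^k\Big(\frac{36e^2n^2}{jb}\Big)^j\le(k+1)\Big(\frac{36e^2n^2}{kb}\Big)^k .$$
This suffices because $b\ge(k+\ell)/3$.

If $\ell\le k$, choose $j$ uniformly in $\{0,\dots,k\}$ and query the single bit $\operatorname{sgn}R(x)\operatorname{sgn}\chi_{[j]}(x)$. Let $G$ be this sign times $(k+1)(N_j/\kappa_j)\chi_{[j]}$. Again (10) gives the mean, and $\|G\|_2^2\le(k+1)^2(6en/k)^{2k}$. This suffices because $k\ge(k+\ell)/2$. ∎

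*Proof of Theorem 1.3.* Put $\eta=\kappa^4/(768\Gamma)$ and $\delta=\eta\kappa^2/16$. The algorithm keeps a hypothesis $\hat f$ and a scale $\rho$, initially $0$ and $1$. In each iteration it obtains $G$ from Lemma 5.1. From a second sample $x'$ it obtains the bit $Y=1\{|R(x')|>\rho\}$. It then updates
$$\hat f\leftarrow\hat f+\eta\rho\,G,\qquad\rho\leftarrow\rho\exp\big(\delta(Y-\kappa^2/4)\big).$$

We track the potential $\Psi=\|R\|_2^2/\rho+\rho$. Initially $\Psi\le2$, and always $\Psi\ge2\|R\|_2$.

Condition on the current state, and put $X=\|R\|_2/\rho$ and $u=\mathbb EY-\kappa^2/4$. We have $\langle R,\mathbb EG\rangle=\|R\|_1\ge\kappa\|R\|_2$. The variables $G$ and $Y$ are independent, and $e^s\le1+s+s^2$ for $|s|\le1$. So the next potential $\Psi'$ satisfies
$$\begin{aligned}\mathbb E\Psi'/\rho&\le(X^2-2\eta\kappa X+\eta^2\Gamma)(1-\delta u+\delta^2)+(1+\delta u+\delta^2)\\&\le(1+\delta^2)(X^2+1)+2\eta^2\Gamma-\big[\delta u(X^2-1)+\eta\kappa X\big].\end{aligned}$$
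The expression in square brackets is at least $\delta\kappa^2(X^2+1)/8$, as we check in three cases.

- If $X\ge2$, then (1) gives $u\ge\kappa^2/4$, and $X^2-1\ge(X^2+1)/2$.
- If $X\le\kappa/4$, then Markov's inequality gives $u\le-3\kappa^2/16$, and $1-X^2\ge\frac23(X^2+1)$.
- Otherwise $\eta\kappa X\ge4\delta$, $\ \delta u(X^2-1)\ge-3\delta$ and $X^2+1\le5$.

Now $\delta\kappa^2/8=\eta\kappa^4/128$, while $\delta^2+2\eta^2\Gamma\le3\eta^2\Gamma=\eta\kappa^4/256$. Therefore
$$\mathbb E\Psi'\le(1-\eta\kappa^4/256)\,\Psi .$$
After $O(3^{8k}\Gamma\log(1/\varepsilon))$ iterations we have $\mathbb E\|R\|_2\le\varepsilon/10$. The error is then at most $\varepsilon$ with probability at least $9/10$. ∎

## 6 Discussion

We have shown that polynomial regression stays hard for statistical queries when the labels are exact and the queries are unrestricted. The obstacle in [22, Proposition 4.1] comes from the finiteness of the family. For the full class and fixed $k$, a learner with polynomially many VSTAT queries needs $t=\Omega(N/\log N)$, and a 1-STAT learner needs $\Omega(N^2\log(1/\varepsilon))$ samples. Both bounds are attained.

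When $k$ grows, factors $2^{O(k)}$ separate our upper and lower bounds, and we have not treated more than $n$ bits per sample. Theorem 1.2 also assumes that each sample is queried once. The algorithm of [22] returns to the same samples in every iteration. It is open whether our bound survives when the $\ell$ bits from each sample may be collected over several passes.
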